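# When the minority is hidden, every optimizer waits: the oracle complexity of group-blind debiasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** On imbalanced data, training fits the majority first and catches up with the minority later. Bachoc, Bolte, Boustany and Loubes bounded this catch-up time from below for gradient flow, by a quantity that does not depend on the imbalance. We determine how far such a bound can be raised, for optimizers that see only the pooled loss, when the majority has a convex set of optimal predictors. For a minority of weight $\tau$, we obtain: (i) the first-order complexity of debiasing, up to constant factors; (ii) problems that take two queries with group labels and order $\tau^{-1/2}\log(1/\epsilon)$ queries without them, even with derivatives of all orders; and (iii) an optimal method that reweights the minority without identifying it. The cost is governed by the conflict between the groups, measured by the minority's gradient at the solution.

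## 1 Introduction

The usual remedy for imbalanced data is to give the minority more weight. This requires knowing who belongs to it. When the group is a latent subclass, or is defined by an unrecorded attribute, the optimizer works with the sum $L=L_1+L_0$ of a majority loss and a small minority loss, and cannot evaluate either term.

Bachoc, Bolte, Boustany and Loubes [1] describe training in this situation as a passage from a *stereotype*, which fits $L_1$, to a *representative predictor*, which fits $L$. They show that gradient flow needs time at least $\Lambda^{-1}\log(1/\epsilon)$ to complete this passage with relative precision $\epsilon$, where $\Lambda$ bounds the Hessian [1, Proposition 2]. Their experiments suggest more: the delay grows with the imbalance, and it survives a switch to AdamW.

Under their strong Morse assumption, the bound cannot grow with the imbalance. By [1, Corollary 1], a local minimizer of $L_1$ lies in a ball around its representative on which $L$ is $\delta/8$-strongly convex, where $\delta$ is the Morse constant. The flow therefore catches up within time $(8/\delta)\log(1/\epsilon)$. In that setting the majority already determines the predictor locally.

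We study what happens when the majority leaves a choice. We keep quadratic growth of $L_1$, but around a convex set of stereotypes, such as the set of classifiers that fit the majority with a given margin. The minority then has to select a predictor within that set, and we ask how many queries this takes.

**Contributions.**

— We determine the first-order complexity of group-blind debiasing, up to constant factors, jointly in the imbalance, the conditioning of the majority, the conflict between the groups and the precision (Theorem 1).

— We prove a lower bound that is polynomial in the imbalance and holds for every local oracle (Theorem 2). It applies to perfectly conditioned problems that two labeled queries solve exactly, so on these problems the delay is entirely due to the missing labels (Corollary 1).

— We show that two pooled gradients can simulate one reweighted gradient, by dilating the loss around an approximate stereotype. This gives the matching upper bound (Theorem 3). At fixed conflict and precision, its cost is logarithmic in the imbalance.

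**Related literature.** Lezane, Bachoc, Bolte and Loubes [2] also assume that only the pooled loss is observed. They bound the time at which gradient, sign, spectral and Newton flows enter a zone where some admissible minority can be favored. Their bounds concern particular flows and the onset of minority awareness. Ours count the queries needed to reach the representative predictor.

The closest work in optimization is that of Kelner, Marsden, Sharan, Sidford, Valiant and Yuan [3]. They minimize a hidden sum of components of very different scales that act on orthogonal subspaces, at a cost polylogarithmic in the ratio of scales. They prove a nearly matching lower bound, and show that the square root of the global condition number can reappear without orthogonality. For two interacting components in our class, Theorem 1 describes the whole transition between these behaviors. The logarithmic term in it is the phenomenon they found. Alternating a phase that returns to the valley floor with a phase that moves along it is also the principle of ravine methods [4].

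As $\tau\to0$, our problem becomes a simple bilevel program. With separate oracles for the two losses, quadratic growth and a strongly convex upper level, Chen, Shi, Jiang and Wang [5, Theorem 3.8] reach accuracy $\epsilon^2$ in value in $O(\epsilon^{-1}\log(1/\epsilon))$ steps by choosing a penalty weight. Our method simulates that choice from the pooled loss alone.

Our lower bounds use the resisting-oracle and chain techniques of [6, 7], their robust versions [8, 9], and local oracles as in [10]. Chains of constraints with large multipliers appear in Ouyang and Xu [11], where projecting onto the constraints is not an available operation. In our perfectly conditioned instances, a single majority gradient gives the projection.

**Notations.** They are collected in Appendix A.1. Proofs are in Appendices B and C.

## 2 Group-blind training for majority-minority problems

### 2.1 The setting: a convex set of stereotypes

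**Losses.** Write $L=L_1+L_0$ with $L_0=\tau f$, so that $f$ is the minority loss on its own scale. Training starts at the origin. Throughout,
$$0<\delta\le1,\qquad 0<\mu\le 1,\qquad \gamma\ge0,\qquad 0<\Delta:=\tau/\delta\le\tfrac12 .$$
The ratio $\Delta$ plays the role of the curvature ratio with the same name in [1]. The class $\mathcal C(\tau,\delta,\mu,\gamma)$ consists of the problems, in any dimension, that satisfy the following conditions.

- **Majority.** $L_1$ is convex with 1-Lipschitz gradient. The set of stereotypes $S=\{L_1=0\}$ is nonempty, and $L_1(\theta)\ge\frac\delta2\operatorname{dist}(\theta,S)^2$ for all $\theta$.
- **Minority.** $f$ is $\mu$-strongly convex with 1-Lipschitz gradient.
- **Representative predictor.** The minimizer $\widehat\theta$ of $L$ satisfies $\|\widehat\theta\|\le1$ and $\|\nabla f(\widehat\theta)\|\le\gamma$.

After normalization, the first condition covers rank-deficient least squares and, by Hoffman's error bound, the squared hinge loss on a separable majority. We call $\gamma$ the *conflict*. One has $\nabla f(\widehat\theta)=0$ exactly when some predictor is optimal for both groups.

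**Methods.** A *blind* method queries points adaptively, receives information about $L$ only, and outputs a point. It may know $\tau,\delta,\mu,\gamma$. It is *first-order* if it receives $L(\theta)$ and $\nabla L(\theta)$. It is *local* if it receives any information determined by the germ of $L$ at $\theta$, such as all the derivatives that exist there. Full-batch gradient descent, Adam, L-BFGS and Newton-type methods are local and blind. A *labeled* query returns $\nabla L_1(\theta)$ and $\nabla L_0(\theta)$ separately.

Let $N(\epsilon)$ be the least number of queries with which a deterministic first-order blind method outputs a point within $\epsilon$ of $\widehat\theta$ on every problem of the class.

### 2.2 The complexity of debiasing

Define
$$
\Phi=\int_\epsilon^1\min\Big\{\frac1{\sqrt\Delta},\frac\gamma r\Big\}\frac{dr}r=
\begin{cases}
\gamma\,(1/\epsilon-1)&\text{if }\gamma\sqrt\Delta\le\epsilon,\\[2pt]
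\Delta^{-1/2}\big(1+\log(\gamma\sqrt\Delta/\epsilon)\big)-\gamma&\text{if }\epsilon\le\gamma\sqrt\Delta\le1,\\[2pt]
\Delta^{-1/2}\log(1/\epsilon)&\text{if }\gamma\sqrt\Delta\ge1 .
\end{cases}
$$

**Theorem 1 (Complexity of group-blind debiasing).** *Assume $\delta\le\frac12$, $\mu\le\frac12$ and $0<\epsilon\le e^{-14}$. There are an absolute constant $c>0$ and a constant $C_\mu$, depending only on $\mu$, such that*
$$
\frac{c}{\sqrt\delta}\Big(\log\frac1\Delta\,\log\frac1\epsilon+\Phi\Big)\;\le\; N(\epsilon)\;\le\;\frac{C_\mu}{\sqrt\delta}\Big(\log\frac1\Delta\,\log\frac1\epsilon+\Phi\Big).
$$

**Comments on Theorem 1.** Nesterov's method applied to $L$ guarantees $O_\mu(\tau^{-1/2}\log(1/\epsilon))$ queries. This is optimal under strong conflict, that is, when $\gamma\sqrt\Delta\ge1$. At the other extreme, if $\delta,\gamma,\epsilon$ are fixed and $\tau\to0$, the optimal cost is only of order $\log(1/\tau)$.

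Gradient flow is much slower. Take $L_1(\theta)=\theta_1^2/2$ and $f(\theta)=\frac12\|\theta-(0,1)\|^2$ in the plane. Starting from the stereotype $0$, the flow needs time $\tau^{-1}\log(1/\epsilon)$, although there is no conflict.

### 2.3 A machine learning view: the price of not knowing the groups

The role of the labels is clearest when $\delta=\mu=1$. Up to an additive constant, the assumptions then force
$$L_1(\theta)=\tfrac12\operatorname{dist}(\theta,S)^2,\qquad f(\theta)=\tfrac12\|\theta-z\|^2\tag{1}$$
for some $z$. The majority accepts any predictor in $S$, and the minority prefers $z$.

**Corollary 1 (The price of blindness).** *Assume $\delta=\mu=1$ and $0<\epsilon\le\frac12$.*

*(a) Two labeled queries determine $\widehat\theta$ exactly.*

*(b) If $\Phi\ge36\log(1/\epsilon)$, then $\Phi/36\le N(\epsilon)\le C\Phi$ for an absolute constant $C$. The lower bound also holds for the local and randomized methods of Theorem 2.*

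For small $\tau$ and $\epsilon$, this gives the following query counts.

| Conflict and precision | With labels | Without labels |
|---|---|---|
| $\gamma=1$, $\ \epsilon\ge\sqrt\tau$ | 2 | $\Theta(1/\epsilon)$ |
| $\gamma=1$, $\ \epsilon\le\sqrt\tau$ | 2 | $\Theta\big(\tau^{-1/2}(1+\log(\sqrt\tau/\epsilon))\big)$ |
| $\gamma=\tau^{-1/2}$ | 2 | $\Theta\big(\tau^{-1/2}\log(1/\epsilon)\big)$ |

In model (1), a unit gradient step from the origin lands at $\operatorname{proj}_S(0)+\tau z$, within $\tau(1+\gamma)$ of $S$. The majority is thus fitted to that accuracy after one query, and all the remaining queries are catch-up cost.

Unlike in [1], the catch-up phase here starts near a stereotype rather than exactly at one, and this matters. At a point of $S$, the pooled gradient equals $\nabla L_0$ and reveals $z$, after which one more query gives $\widehat\theta$. So a blind method cannot find an exact stereotype more than two queries sooner than it can find $\widehat\theta$.

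## 3 Learning a hidden minority from the pooled loss

### 3.1 Lower bounds for all local optimizers

**Theorem 2 (Debiasing duration for blind methods).** *Let $2\le M\le(5\Delta)^{-1/2}$ and $0<\epsilon<D\le1$, and let $k$ be an integer with*
$$0\le k<\frac{M}{2\sqrt\delta}\log\frac D\epsilon .$$
*Consider the problems of $\mathcal C(\tau,\delta,1,5MD)$ with $\|\widehat\theta\|=D$.*

*(a) Every deterministic local blind method making $k$ queries outputs, on one of these problems, a point at distance more than $\epsilon$ from $\widehat\theta$.*

*(b) For every $R<\infty$, there is a distribution on these problems with the following property. Every randomized local blind method making $k$ queries, with queries and output in $B(0,R)$, misses $\widehat\theta$ by more than $\epsilon$ with probability at least $0.99$.*

For the largest admissible $M$, relative precision $\epsilon'=\epsilon/D$ costs at least $(20\tau)^{-1/2}\log(1/\epsilon')$ queries.

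**The hard problems.** Put $m=M/\sqrt\delta$, so that $m\ge2$ and $5\tau m^2\le1$. Take a large integer $n$ and set $h_j=h_0(1-1/m)^j$. Choose $h_0>0$ so that $h=(h_1,\dots,h_n)$ has norm $(1+\tau)D$.

Let $P$ be the polyhedron of $n\times2$ matrices whose rows $(x_j,s_j)$ satisfy
$$x_j\ge0,\qquad s_j\ge0,\qquad x_j+s_j\ge x_{j-1}-s_{j-1}-\frac{h_{j-1}}m\qquad(1\le j\le n),\tag{2}$$
with the convention $(x_0,s_0)=(h_0,0)$. Let $V$ be the $n\times2$ matrix with rows $(h_j,\,4mh_j)$, and let $W=\operatorname{diag}(1,\sqrt\delta)$. For $U\in\mathbb R^{d\times n}$ with orthonormal columns, define on $\mathbb R^{d\times2}$
$$L_1(\theta)=\tfrac12\operatorname{dist}(\theta W-\tau UV,\;UP)^2,\qquad f(\theta)=\tfrac12\|\theta+UVW\|^2.\tag{3}$$
Only $U$ is unknown to the method.

The construction has two ingredients. First, the shift $\tau UV$ makes the majority's gradient cancel the linear part of the minority's gradient in all unexplored directions. The pooled loss therefore does not show where the minority is pulling.

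Second, the constraints (2) pass a displacement from each row to the next, unless a slack $s_j$ absorbs it. The minority puts a price on the slacks. At the optimum they are too expensive, and the displacement travels down the whole chain. In a single evaluation of $L$, their price is multiplied by $\tau$, and the first unexplored slack absorbs the displacement. Each query then reveals at most one column of $U$.

### 3.2 Reweighting without labels

We would like to raise the minority's weight from $\tau$ to some $T\ge\tau$. Set $\beta=\tau/T$, choose a point $w$, and define
$$F(y)=L(y)+\frac1{\beta^2}L\big(w+\beta(y-w)\big)+\frac T2\|y-w\|^2.\tag{4}$$
A gradient of $F$ costs two gradients of $L$.

The middle term has the same smoothness as $L$, but it contains the minority's gradient at $w$ with weight $\tau/\beta=T$. It also contains an unwanted copy of the majority loss. This copy is nonnegative everywhere, and by convexity it is at most $L_1(w)/\beta^2$ on $S$. It is therefore harmless when $w$ is a good enough stereotype. The first term of (4) keeps the minimizer near $S$.

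In the next two lemmas, $r>0$ and $G=2\gamma+r$.

**Lemma 1 (Finding an approximate stereotype).** *From any $\theta\in B(\widehat\theta,r)$, one can compute, with $O(\delta^{-1/2}\log(1/\Delta))$ gradients of $L$, a point $w$ such that*
$$\|w-\widehat\theta\|\le r,\qquad L_1(w)\le80\,\tau^2G^2/\delta.\tag{5}$$
*If $\delta=1$, one gradient suffices.*

**Lemma 2 (Blind reweighting).** *If $w$ satisfies (5) and $T\ge\tau$, the minimizer $y^\star$ of $F$ satisfies*
$$\|y^\star-\widehat\theta\|^2\le(1-\mu+\beta)\,r^2+162\,TG^2/\delta .$$

The last term does not involve $\tau$: the factor $\tau^2$ in (5) compensates for the magnification $\beta^{-2}$.

**The method.** Start with $\theta=0$ and $r=1$. While $r>\epsilon$, perform the following stage, using the accelerated scheme of Appendix A.2.

1. Set $T=\mu\delta r^2/\big(648(2\gamma+r)^2\big)$.
2. If $T\ge4\tau/\mu$, compute $w$ by Lemma 1. Replace $\theta$ by the result of $\lceil64/(\mu\sqrt T)\rceil$ accelerated steps on $F$, started at $w$.
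3. Otherwise, replace $\theta$ by the result of $\lceil8/\sqrt{\mu\tau}\rceil$ accelerated steps on $L$, started at $\theta$.
4. Multiply $r$ by $1-\mu/8$.

**Theorem 3 (An optimal blind method).** *Let $0<\epsilon\le\frac12$. On every problem of $\mathcal C(\tau,\delta,\mu,\gamma)$, this method returns a point within $\epsilon$ of $\widehat\theta$ using at most*
$$\frac{C_\mu}{\sqrt\delta}\Big(\log\frac1\Delta\,\log\frac1\epsilon+\Phi\Big)$$
*gradients of $L$. If $\delta=1$, the factor $\log(1/\Delta)$ can be omitted.*

**Remark 1 (Minorities with few samples).** When $\tau\le\delta/5$, strong convexity of $f$ can be replaced by that of the balanced loss $\bar f=(L_1+f)/2$. Indeed, $L/(1-\tau)=L_1+\frac{2\tau}{1-\tau}\bar f$ and $\|\nabla\bar f(\widehat\theta)\|\le\gamma$, so Theorem 3 applies to this decomposition.

## 4 Conclusion

— The catch-up bound of [1] has the right dependence on the imbalance near strongly nondegenerate minimizers. With a convex set of stereotypes, it can be raised to order $\tau^{-1/2}\log(1/\epsilon)$ for all local blind methods. Theorem 1 gives the first-order cost at every level of conflict.

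— A small weight alone forces only a logarithmic delay. A delay polynomial in $1/\tau$ requires the conflict to be large compared with the target precision. On the problems (1), labels remove this delay and no choice of local blind optimizer does.

— The scope of these results is limited in several ways. The hard losses are high-dimensional and piecewise quadratic, and we claim nothing under a Lipschitz Hessian assumption. The lower bounds do not cover methods that inspect individual samples, such as [12]. The upper bound uses convexity and exact gradients, and its dependence on $\mu$ is not optimized.

## A Notations and auxiliary results

### A.1 Notations

Vectors carry the Euclidean norm and matrices the Frobenius norm. We write $B(x,r)$ for a closed ball and $\operatorname{proj}_S$ for the projection onto $S$. For a matrix $y$, the matrix $\Pi_jy$ keeps the first $j$ rows and sets the others to zero. The constant $C_\mu$ depends only on $\mu$ and may change from line to line.

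The two lemmas below are standard [6–9]. We prove them in the form that we use.

### A.2 The accelerated scheme

Let $H$ be convex with 4-Lipschitz gradient. Put $a_k=k/8$ and $A_k=k(k+1)/16$. Starting from $v_0=x_0$, an accelerated step is
$$y_k=\frac{A_kx_k+a_{k+1}v_k}{A_{k+1}},\qquad v_{k+1}=v_k-a_{k+1}\nabla H(y_k),\qquad x_{k+1}=\frac{A_kx_k+a_{k+1}v_{k+1}}{A_{k+1}}.$$

**Lemma 3.** *For $k\ge1$, the point $x_k$ is a convex combination of $v_1,\dots,v_k$, and for every $u$,*
$$A_k\big(H(x_k)-H(u)\big)+\tfrac12\|v_k-u\|^2\le\tfrac12\|x_0-u\|^2.\tag{6}$$
*If $x^\star$ minimizes $H$, then $\|x_k-x^\star\|\le\|x_0-x^\star\|$. If moreover $H$ is $\nu$-strongly convex, then*
$$\|x_k-x^\star\|\le\frac4{k\sqrt\nu}\|x_0-x^\star\|.\tag{7}$$

*Proof.* The first claim follows from $A_0=0$ and $A_{k+1}=A_k+a_{k+1}$. Write $g=\nabla H(y_k)$. Smoothness, the inequality $4a_{k+1}^2\le A_{k+1}$, and convexity give
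$$
\begin{aligned}
A_{k+1}H(x_{k+1})&\le A_{k+1}\big(H(y_k)+\langle g,x_{k+1}-y_k\rangle\big)+\tfrac12\|v_{k+1}-v_k\|^2\\
&\le A_kH(x_k)+a_{k+1}H(u)+a_{k+1}\langle g,v_{k+1}-u\rangle+\tfrac12\|v_{k+1}-v_k\|^2\\
&=A_kH(x_k)+a_{k+1}H(u)+\tfrac12\|v_k-u\|^2-\tfrac12\|v_{k+1}-u\|^2 .
\end{aligned}
$$
Summing gives (6). The remaining claims follow by taking $u=x^\star$. ∎

### A.3 Chains

Let $b\in\{1,2\}$ and let $\varphi:\mathbb R^{n\times b}\to\mathbb R$ be differentiable. We call $\varphi$ a *chain* if, for all $0\le j<n$,
$$y=\Pi_jy\ \Longrightarrow\ \nabla\varphi(y)=\Pi_{j+1}\nabla\varphi(y).$$
We call it a *robust chain with margin $\eta>0$* if, for all $0\le j<n$,
$$\|y-\Pi_jy\|<\eta\ \Longrightarrow\ \varphi(y)=\varphi(\Pi_{j+1}y).$$

**Lemma 4.** *Consider losses $L(\theta)=Q(\theta)+\varphi(U^\top\theta)$ on $\mathbb R^{d\times b}$, where $U\in\mathbb R^{d\times n}$ has orthonormal columns and $Q$ does not depend on $U$. Let a blind method make $k<n$ queries and output $\theta_{\rm out}$. Assume $d\ge n+b(k+1)$.*

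*(a) Suppose the method is deterministic. Suppose also that it is first-order and $\varphi$ is a chain, or that it is local and $\varphi$ is a robust chain. Then $(I-\Pi_k)U^\top\theta_{\rm out}=0$ for some $U$.*

*(b) Suppose the method is randomized and local, with queries and output in $B(0,R)$, and that $\varphi$ is a robust chain with margin $\eta$. If $U$ is uniformly random, then $\|(I-\Pi_k)U^\top\theta_{\rm out}\|<\eta$ except with probability at most $(k+1)nR^2/((d-n)\eta^2)$.*

*Proof.* Let $u_1,\dots,u_n$ be the columns of $U$. Consider the modified run in which the $j$-th query $\theta_j$ is answered using the function $Q(\theta)+\varphi(\Pi_jU^\top\theta)$. Call its output $\theta_{k+1}$. In this run, $\theta_j$ depends only on $u_1,\dots,u_{j-1}$ and on the random seed. Put $e_j=\|(I-\Pi_{j-1})U^\top\theta_j\|$.

For a robust chain, $e_j<\eta$ implies that the function used agrees with $L$ near $\theta_j$. For a chain, $e_j=0$ implies that the two functions have the same value and gradient at $\theta_j$. If the relevant condition holds for all $j$, the modified run is the true run.

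For (a), choose each $u_j$ in turn, orthogonal to $u_1,\dots,u_{j-1}$ and to the columns of $\theta_1,\dots,\theta_{\min(j,k+1)}$. Then every $e_j$ vanishes.

For (b), condition on the seed and on $u_1,\dots,u_{j-1}$. Each later column is uniform on the unit sphere of a space of dimension at least $d-n$. Hence $\mathbb E\,e_j^2\le nR^2/(d-n)$. Markov's inequality and a union bound over $j\le k+1$ conclude. ∎

## B A case study: least squares without conflict

The logarithmic term of Theorem 1 is already needed for quadratic losses. Kelner et al. [3, Theorem 1.7] prove a bound of this type for the gradient norm. Converting it to distances would lose a factor of order $\tau$ in the precision, so we argue directly.

**Proposition 1.** *If $\delta\le\frac12$, $\mu\le\frac12$ and $0<\epsilon\le e^{-14}$, then for every $\gamma\ge0$,*
$$N(\epsilon)\ge\frac{\log(1/\Delta)\log(1/\epsilon)}{300\sqrt\delta}.$$

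*Proof.* Put $\sigma=\sqrt{4\delta/3}$, $\rho=(1-\sigma)/(1+\sigma)$ and $\kappa=3/(4(1+\rho)^2)\ge3/16$. Let $\ell\ge0$ be the largest integer with $\rho^{2\ell}\ge\Delta$. Since $\log(1/\rho)\le2\sigma/(1-\sigma^2)\le7\sqrt\delta$, we have
$$\ell+1>\frac{\log(1/\Delta)}{14\sqrt\delta}.\tag{8}$$
Set $\omega=\sum_{i=0}^\ell\rho^{2i}\le(1+\sigma)^2/(4\sigma)\le\delta^{-1/2}$, $\;c_*=\tau\omega/16$ and $n=\lfloor\log(1/\epsilon)/7\rfloor\ge2$.

Take $n$ blocks of coordinates $x_{j,0},\dots,x_{j,\ell}$, ordered lexicographically, and define
$$\varphi(x)=\frac\kappa2\sum_{j=1}^n\sum_{i=1}^\ell(x_{j,i}-\rho x_{j,i-1})^2+\frac{c_*}2\sum_{j=1}^n(x_{j,0}-\rho^{-\ell}x_{j-1,\ell})^2 .$$
Here $x_{0,\ell}=\rho^\ell a_0$ is a constant. The Hessian $K$ is tridiagonal and the linear term involves only the first coordinate, so $\varphi$ is a chain. Let $\widehat x$ minimize $\varphi+\frac\tau4\|\cdot\|^2$, and choose $a_0>0$ so that $\|\widehat x\|=1$.

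**The spectrum has two clusters.** The largest eigenvalue of $K$ is at most
$$\kappa(1+\rho)^2+4c_*\rho^{-2\ell}\le\tfrac34+\tfrac{\delta\omega}4\le1 .$$
On the $n$-dimensional space $\{x_{j,i}=\rho^ix_{j,0}\text{ for all }i,j\}$, we have $\langle Kx,x\rangle\le(4c_*/\omega)\|x\|^2=\frac\tau4\|x\|^2$. On the space $\{x_{j,0}=0\text{ for all }j\}$, of codimension $n$, we have $\langle Kx,x\rangle\ge\kappa(1-\rho)^2\|x\|^2=\delta\|x\|^2$. By the Courant–Fischer theorem, the spectrum lies in $[0,\tau/4]\cup[\delta,1]$.

Split $K=K_-+K_+$ accordingly, and put
$$L_1(\theta)=\tfrac12\|K_+^{1/2}(U^\top\theta-\widehat x)\|^2,\qquad L_0(\theta)=\tfrac12\|K_-^{1/2}(U^\top\theta-\widehat x)\|^2+\tfrac\tau4\|\theta-U\widehat x\|^2 .$$
This problem belongs to $\mathcal C(\tau,\delta,\frac12,0)$ and has $\widehat\theta=U\widehat x$. Its pooled loss is $\varphi(U^\top\theta)+\frac\tau4\|\theta\|^2$ plus a constant independent of $U$.

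**The minimizer decays by a bounded factor per block.** Number the coordinates consecutively by $t\ge1$. If $t$ corresponds to $(j,i)$, write $\widehat x_{j,i}=\rho^ia_t$. Set $c_t=\kappa\rho^{2i}$ if $i\ge1$, and $c_t=c_*$ if $i=0$. With $J_t=c_t(a_{t-1}-a_t)$, the optimality conditions are
$$J_t=J_{t+1}+\tfrac\tau2\rho^{2i}a_t,$$
where $J$ vanishes after the last coordinate. Solving backwards shows that all the $a_t$ and $J_t$ have the sign of $a_0$. So $(a_t)$ is positive and decreasing.

Sum these equations from $t$ to the end of its block. The value of $J$ at the start of the next block is at most $c_*a_t$, so
$$J_t\le c_*a_t+\tfrac\tau2\omega a_t=9c_*a_t,\qquad\text{that is,}\qquad \frac{a_{t-1}}{a_t}\le1+\frac{9c_*}{c_t}.$$
Moreover,
$$\sum_{i=1}^\ell\frac{c_*}{\kappa\rho^{2i}}\le\frac{c_*\omega}{\kappa\Delta}\le\frac{\delta\omega^2}3\le\frac13 .$$
Thus $a_t$ decreases by a factor of at most $10e^3\le e^6$ per block.

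The last block of $\widehat x$ therefore has squared norm at least $\omega a_0^2e^{-12n}$, while $1=\|\widehat x\|^2\le n\omega a_0^2$. Its norm is at least $e^{-6n}/\sqrt n>e^{-7n}\ge\epsilon$. By Lemma 4(a), $N(\epsilon)>(n-1)(\ell+1)$. We conclude with (8) and $n-1\ge\log(1/\epsilon)/21$. ∎

## C Proofs

### C.1 Proofs of Section 3.1

*Proof of Theorem 2.* We use the problems (3).

**Step 1: the two groups.** The function $f$ has Hessian $I$. Half the squared distance to a nonempty closed convex set is convex with 1-Lipschitz gradient. Since $W$ has operator norm 1, the same holds for $L_1$. Its zero set is $S=\{\theta:\theta W-\tau UV\in UP\}$, and
$$L_1(\theta)=\tfrac12\min_{\theta'\in S}\|(\theta-\theta')W\|^2\ge\tfrac\delta2\operatorname{dist}(\theta,S)^2 .$$

**Step 2: the pooled loss.** Expand both squares in (3). The term $-\tau\langle\theta W,UV\rangle$ in $L_1$ cancels the term $\tau\langle\theta,UVW\rangle$ in $\tau f$. Hence
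$$L(\theta)=\tfrac12\|\theta W\|^2+\tfrac\tau2\|\theta\|^2+\varphi(U^\top\theta)+\text{const},$$
where the constant does not depend on $U$, and
$$\varphi(y)=\min_{p\in P}\Big\{\tfrac12\|p\|^2+\langle\tau V-yW,\,p\rangle\Big\}.\tag{9}$$
The minimizer $p(y)$ in (9) is unique, and $\nabla\varphi(y)=-p(y)W$.

**Step 3: $\varphi$ is a robust chain with margin $\tau h_n$.** Assume $\|y-\Pi_jy\|<\tau h_n$. There is nothing to prove if $j=n-1$, so let $j\le n-2$. Each row $i>j$ contributes to the cost in (9) the amount
$$\psi_i(x_i,s_i)=\tfrac12(x_i^2+s_i^2)+\alpha_ix_i+\alpha'_is_i,$$
where
$$\alpha_i=\tau h_i-y_{i1}>0,\qquad 0<\alpha'_i=4\tau mh_i-\sqrt\delta\,y_{i2}<5\tau mh_i\le h_i/m .$$
In particular, $\psi_i\ge0=\psi_i(0,0)$ on the nonnegative quadrant.

Keep the first $j$ rows of $p(y)$. Let $(x',s')$ minimize $\psi_{j+1}$ subject only to the three constraints (2) of index $j+1$. If $x'>0$, moving a small amount from $x'$ to $s'$ preserves these constraints, so optimality gives $x'+\alpha_{j+1}\le s'+\alpha'_{j+1}$. It follows that
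$$x'-s'\le\alpha'_{j+1}\le h_{j+1}/m,$$
and this is also true if $x'=0$.

Now form the matrix made of the first $j$ rows of $p(y)$, the row $(x',s')$, and zero rows afterwards. The last display is its constraint of index $j+2$, and the later constraints hold trivially. So it belongs to $P$. Row by row, it costs no more than $p(y)$, and hence it equals $p(y)$.

We have shown that $p(y)=\Pi_{j+1}p(y)$. The same argument applies to $\Pi_{j+1}y$ in place of $y$. On matrices supported by the first $j+1$ rows, the costs for $y$ and for $\Pi_{j+1}y$ coincide. Therefore $\varphi(y)=\varphi(\Pi_{j+1}y)$.

**Step 4: the representative predictor.** Let $\widehat p$ have rows $(h_j,0)$, and put $\widehat y=\widehat p/(1+\tau)$. We claim that $p(\widehat y)=\widehat p$.

The matrix $\widehat p$ belongs to $P$, and the second and third constraints in (2) are active for every $j$. Since $\widehat yW=\widehat y$, the gradient at $\widehat p$ of the cost in (9) has rows
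$$\tau\,(\chi h_j,\ 4mh_j),\qquad \chi=1+\frac1{1+\tau}\le2 .$$
Put $\lambda_j=\chi\sum_{i=j}^nh_i\le2mh_j$ and $\lambda_{n+1}=0$. Give the third constraint of index $j$ the multiplier $\tau\lambda_j$. These constraints contribute $\tau(\lambda_j-\lambda_{j+1},\ \lambda_j+\lambda_{j+1})$ to row $j$.

The first entry equals $\tau\chi h_j$. The second is at most $4\tau mh_j$, and the difference is a nonnegative multiplier for $s_j\ge0$. The Karush–Kuhn–Tucker conditions hold, which proves the claim.

Consequently $\nabla L(U\widehat y)=U\big((1+\tau)\widehat y-\widehat p\big)=0$. So $\widehat\theta=U\widehat y$ and $\|\widehat\theta\|=D$. Furthermore, $\nabla f(\widehat\theta)=U(\widehat y+VW)$, and $\widehat y+VW$ has rows $(\chi h_j,\,4Mh_j)$. Since $M\ge2$ and $\tau\le1/20$,
$$\|\nabla f(\widehat\theta)\|\le\sqrt{17}\,M(1+\tau)D\le5MD .$$
The problem thus belongs to $\mathcal C(\tau,\delta,1,5MD)$.

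**Step 5: conclusion.** As $n\to\infty$,
$$\|(I-\Pi_k)\widehat y\|\longrightarrow D(1-1/m)^k\ge De^{-2k/m}>\epsilon .$$
Fix $n>k$ and $0<\eta\le\tau h_n$ such that $\|(I-\Pi_k)\widehat y\|>\epsilon+\eta$. Every output satisfies
$$\|\theta_{\rm out}-\widehat\theta\|\ge\|(I-\Pi_k)\widehat y\|-\|(I-\Pi_k)U^\top\theta_{\rm out}\|.$$
Parts (a) and (b) now follow from the corresponding parts of Lemma 4, with $d$ large enough. ∎

### C.2 Proofs of Section 3.2

We first locate $\widehat\theta$ relative to $S$. Since $\nabla L_1(\widehat\theta)=-\tau\nabla f(\widehat\theta)$, convexity gives
$$\tfrac\delta2\operatorname{dist}(\widehat\theta,S)^2\le L_1(\widehat\theta)\le\tau\gamma\operatorname{dist}(\widehat\theta,S).$$
Therefore
$$\operatorname{dist}(\widehat\theta,S)\le2\Delta\gamma\le\gamma,\qquad L_1(\widehat\theta)\le2\tau^2\gamma^2/\delta.\tag{10}$$

*Proof of Lemma 1.* Call *round* a run of $k_0=\lceil8/\sqrt\delta\rceil$ accelerated steps on $L$. Then $A=A_{k_0}$ lies in $[4/\delta,6/\delta]$. We perform successive rounds, each started at the output of the previous one. By Lemma 3, all their endpoints lie in $B(\widehat\theta,r)$.

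Consider a round started at $x_0$. Put $u=\operatorname{proj}_S(x_0)$ and $\xi=\|x_0-u\|$. The projection is nonexpansive, so (10) gives $\|u-\widehat\theta\|\le r+\gamma$. Hence $\|\nabla f(u)\|\le G$.

Let $\rho=\max_{1\le j\le k_0}\|v_j-u\|$. For $1\le j\le k_0$ we have $\|x_j-u\|\le\rho$, so $L(x_j)-L(u)\ge L_1(x_j)-\tau G\rho$. Inequality (6) yields
$$2A_jL_1(x_j)+\|v_j-u\|^2\le\xi^2+2A\tau G\rho .$$
Thus $\rho^2\le\xi^2+2A\tau G\rho$, which gives $\rho\le\xi+2A\tau G$. The right-hand side of the display is then at most $(\xi+2A\tau G)^2$. Taking $j=k_0$ and using quadratic growth,
$$L_1(x_{k_0})\le\tfrac\delta8(\xi+12\Delta G)^2,\qquad\operatorname{dist}(x_{k_0},S)\le\tfrac\xi2+6\Delta G .$$

Initially $\xi\le r+\gamma\le G$. After $\lceil\log_2(1/\Delta)\rceil$ rounds, $\xi\le13\Delta G$. One more round gives a point $w$ with $L_1(w)\le\frac\delta8(25\Delta G)^2\le80\tau^2G^2/\delta$.

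If $\delta=1$, then $L_1=\frac12\operatorname{dist}(\cdot,S)^2$. Take $w=\theta-\nabla L(\theta)=\operatorname{proj}_S(\theta)-\tau\nabla f(\theta)$, so that $L_1(w)\le\tau^2G^2/2$. A unit gradient step is nonexpansive for a convex function with 2-Lipschitz gradient, so $\|w-\widehat\theta\|\le r$. ∎

*Proof of Lemma 2.* We compare $F$ with the truly reweighted loss $L+Tf$.

**The point $\widehat\theta$ nearly minimizes $L+Tf$.** Put $g=\nabla f(\widehat\theta)$. For $u\in S$, convexity gives $0=L_1(u)\ge L_1(\widehat\theta)-\tau\langle g,u-\widehat\theta\rangle$. For any $y$, take $u=\operatorname{proj}_S(y)$ and $\xi=\|y-u\|$. Then
$$f(y)-f(\widehat\theta)\ge\langle g,u-\widehat\theta\rangle+\langle g,y-u\rangle\ge L_1(\widehat\theta)/\tau-\gamma\xi .$$
Multiply by $T+\tau$ and add $L_1(y)-L_1(\widehat\theta)$. Using $L_1(\widehat\theta)\ge0$ and $\tau\le T$,
$$(L+Tf)(y)-(L+Tf)(\widehat\theta)\ge\frac\delta2\xi^2-2T\gamma\xi\ge-\frac{2T^2\gamma^2}\delta\ge-\frac{T^2G^2}{\delta}.\tag{11}$$

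**The surrogate is an upper model of $L+Tf$.** Define
$$\widetilde f(y)=f(w)+\langle\nabla f(w),y-w\rangle+\tfrac12\|y-w\|^2 ,$$
so that $f(y)\le\widetilde f(y)\le f(y)+\frac{1-\mu}2\|y-w\|^2$. Write $y_\beta=w+\beta(y-w)$. After adding a constant to $F$, we have $F=L+T\widetilde f+E$, where
$$E(y)=\frac{L_1(y_\beta)}{\beta^2}+\frac\tau{\beta^2}\Big(f(y_\beta)-f(w)-\langle\nabla f(w),y_\beta-w\rangle\Big).$$
Both terms of $E$ are nonnegative, so $F\ge L+Tf$ everywhere.

**The model is nearly exact at $\widehat\theta$.** The second term of $E(y)$ is at most $\frac\tau2\|y-w\|^2$. For $y=\widehat\theta$, the point $y_\beta$ lies on the segment $[w,\widehat\theta]$. By convexity, (5) and (10), we have $L_1\le80\tau^2G^2/\delta$ on this segment. Since $\tau=\beta T$,
$$F(\widehat\theta)\le(L+Tf)(\widehat\theta)+\frac T2(1-\mu+\beta)r^2+\frac{80\,T^2G^2}\delta.\tag{12}$$

Finally, $F$ is $T$-strongly convex. Combining $F\ge L+Tf$ with (11) and (12),
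$$\frac T2\|y^\star-\widehat\theta\|^2\le F(\widehat\theta)-F(y^\star)\le\frac T2(1-\mu+\beta)r^2+\frac{81\,T^2G^2}\delta .$$
This is the claim. ∎

*Proof of Theorem 3.* We show by induction that $\|\theta-\widehat\theta\|\le r$ at the start of each stage.

Suppose $T\ge4\tau/\mu$. Then $\beta\le\mu/4$ and $162TG^2/\delta=\mu r^2/4$. Lemma 2 gives
$$\|y^\star-\widehat\theta\|\le\sqrt{1-\mu/2}\;r\le(1-\mu/4)r .$$
The gradient of $F$ has Lipschitz constant at most $2(1+\tau)+T\le4$, and $\|w-y^\star\|\le2r$. By (7), the new point is within $\mu r/8$ of $y^\star$, hence within $(1-\mu/8)r$ of $\widehat\theta$.

Suppose $T<4\tau/\mu$. Since $L$ is $\mu\tau$-strongly convex, (7) shows that the stage at least halves the distance to $\widehat\theta$. This completes the induction.

In both cases, apart from Lemma 1, the stage uses at most
$$C_\mu\min\{T^{-1/2},\tau^{-1/2}\}\le\frac{C_\mu}{\sqrt\delta}\big(1+\phi(r)\big)$$
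gradients, where $\phi(r)=\min\{\Delta^{-1/2},\gamma/r\}$. The stages have radii $r_j=(1-\mu/8)^j>\epsilon$, and there are at most $C_\mu\log(1/\epsilon)$ of them.

Since $\phi$ is nonincreasing and $\epsilon\le\frac12$, we have $\phi(r_0)\le\Phi/\log2$. For $j\ge1$, we have $\phi\ge\frac78\phi(r_j)$ on $[r_j,r_{j-1}]$, so
$$\phi(r_j)\le\frac{10}\mu\int_{r_j}^{r_{j-1}}\phi(r)\frac{dr}r .$$
Hence $\sum_j\phi(r_j)\le C_\mu\Phi$. Adding the cost of Lemma 1 at each stage proves both claims. ∎

### C.3 Proofs of Section 2

**Lemma 5.** *If $0<\epsilon\le\frac12$ and $\Phi\ge36\log(1/\epsilon)$, the methods of Theorem 2 need at least $\Phi/(36\sqrt\delta)$ queries on $\mathcal C(\tau,\delta,1,\gamma)$.*

*Proof.* With $\phi$ as above, choose
$$D=\min\big\{1,\max\{2\epsilon,\gamma\sqrt\Delta\}\big\},\qquad M=\phi(D)/5 .$$
Then $D\ge2\epsilon$, $\;5MD\le\gamma$ and $M\le(5\Delta)^{-1/2}$.

Either $D=2\epsilon$ or $D\le\gamma\sqrt\Delta$. In both cases $\phi\le2\phi(D)=10M$ on $[\epsilon,D]$. If $D<1$, then $D\ge\gamma\sqrt\Delta$, so $\int_D^1\phi(r)\,dr/r\le\gamma/D=5M$. Therefore
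$$\Phi\le10M\log(D/\epsilon)+5M\le18M\log(D/\epsilon).$$
The hypothesis on $\Phi$ forces $M\ge2$, and Theorem 2 gives the claim. ∎

*Proof of Theorem 1.* The upper bound is Theorem 3. If $\Phi\ge36\log(1/\epsilon)$, the lower bound follows from Proposition 1 and Lemma 5. Otherwise $\Phi\le(36/\log2)\log(1/\Delta)\log(1/\epsilon)$, and Proposition 1 suffices. ∎

*Proof of Corollary 1.* Smoothness gives $L_1\le\frac12\operatorname{dist}(\cdot,S)^2$, and quadratic growth gives the reverse inequality. Likewise, $f-\frac12\|\cdot\|^2$ is both convex and concave. This proves (1).

A labeled query at $0$ returns $\nabla L_0(0)=-\tau z$. A second one, at $z$, returns $\nabla L_1(z)=z-\operatorname{proj}_S(z)$. The point
$$\frac{\operatorname{proj}_S(z)+\tau z}{1+\tau}$$
lies on the segment between $z$ and its projection, so it has the same projection onto $S$. Substitution shows that $\nabla L$ vanishes there, so this point is $\widehat\theta$. This proves (a).

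Part (b) follows from Lemma 5 and the case $\delta=1$ of Theorem 3. ∎
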